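\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\lo}{\underline{\mu}}

\title{The Exact Regret of Thompson Sampling with Clustered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of the two-level Thompson sampling algorithm TSC of Carlsson, Dubhashi and Johansson on every clustered Bernoulli bandit with means in $(0,1)$ and a unique best arm. If no arm of the optimal cluster is worse than an arm outside it, the expected regret is asymptotic to an explicit multiple of $\log T$. The constant improves the known bound and stays bounded as the separation between clusters vanishes. On every other instance the expected regret is $T/(\log T)^{\kappa+o(1)}$, with $\kappa$ explicit. We also find the minimax regret as a function of the clustering quality, up to logarithmic factors. Finally, we give a variant of TSC that attains both this rate and the best asymptotic constant possible under strong dominance.
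\end{abstract}

\section{Introduction}
A bandit learner plays one arm per round and tries to lose little against the best arm. Without further structure, each sub-optimal arm has to be tried on the order of $\log T$ times in $T$ rounds \cite{LR}. When the arms come in known clusters, one may hope to pay this price only once per cluster.

Carlsson, Dubhashi and Johansson \cite{CDJ} proposed an algorithm, TSC, that uses Thompson sampling first to select a cluster and then to select an arm in it. Their main theorem bounds its regret under \emph{strong dominance}, which requires the worst arm of the optimal cluster to beat all arms of the other clusters. The bound diverges as the margin in this comparison tends to zero. They left open what happens under weaker assumptions, and whether their lower bound can be attained. We answer both questions.

\paragraph{Our Contributions.}
We replace the main bound of \cite{CDJ} by an exact limit, which remains valid when the margin is zero (Theorem~\ref{th:exact}). When the margin is negative, we show that the expected regret is linear up to a power of $\log T$, and we identify the power (Theorem~\ref{th:fail}). So neither the constant nor the hypothesis of Theorem~\ref{th:exact} can be improved. We then prove instance-independent upper and lower bounds that agree up to logarithmic factors (Theorems~\ref{th:minimax} and~\ref{th:minimaxlower}); these correct the rate stated in \cite{CDJ}. A small change to TSC gives a policy that is both asymptotically optimal and nearly minimax optimal (Theorem~\ref{th:W}), a combination left open by Jedor, Lou\"edec and Perchet \cite{JLP}. Theorem~\ref{th:HTS} extends the exact constant to trees.

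\section{Stochastic Bandits with Clustered Arms}
There are finitely many arms, and arm $a$ gives Bernoulli rewards with mean $\mu_a\in(0,1)$. The best arm $a^*$ is unique and has mean $\mu^*$. Let $\Delta_a=\mu^*-\mu_a$, let $N_a(T)$ count the plays of $a$ in the first $T$ rounds, and let $R_T=\sum_a\Delta_aN_a(T)$. Then $\E[R_T]$ is the usual expected regret.

The learner knows a partition of the arms into $K+1\ge2$ clusters. The cluster $C^*$ that contains $a^*$ has $A^*$ arms. For a cluster $C$, let $\hi_C$ and $\lo_C$ be its largest and smallest means and $N_C(T)$ its number of plays. As in \cite{CDJ}, for $C\ne C^*$ we put
\[
d_C=\lo_{C^*}-\hi_C,\qquad w^*=\mu^*-\lo_{C^*},\qquad \gamma_C=w^*/d_C ,
\]
with $\gamma_C=\infty$ if $d_C=0$. We write $D$ for the Bernoulli Kullback--Leibler divergence and
\[
g(x)=\frac{\mu^*-x}{D(x,\mu^*)},\qquad 0\le x<\mu^* .
\]
Since $D(\cdot,\mu^*)$ is strictly convex and vanishes at $\mu^*$, the function $g$ is strictly increasing.

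\subsection{Thompson Sampling for Clustered Arms}
A \emph{sampler} chooses repeatedly among finitely many \emph{children}. In each round it independently draws $\theta_i\sim\mathrm{Beta}(1+s_i,1+f_i)$, where $s_i$ and $f_i$ count the successes and failures obtained so far from child $i$. It selects the child with the largest draw and receives a binary reward.

Ordinary Thompson sampling (TS) \cite{Th} is a sampler whose children are arms. TSC has a top sampler whose children are the clusters, and the selected cluster chooses the arm by its own copy of TS. More generally, if the arms are the leaves of a rooted tree, the algorithm HTS of \cite{CDJ} puts a sampler at each internal node. It descends from the root to a leaf and reports the reward to every sampler it has used. We write $\hi_v,\lo_v,N_v(T)$ for nodes as we do for clusters.

\subsection{Regret Analysis of TSC}
\begin{assumption}[Weak Dominance]
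$d_C\ge0$ for all $C\ne C^*$.
\end{assumption}
Following \cite{CDJ}, we speak of \emph{strong dominance} when all these inequalities are strict. (In \cite{JLP} that name also covers equality.)

We first find the almost sure behaviour of the regret, which needs no dominance at all. Dominance then decides whether the expectation behaves in the same way. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lm:as}
Run HTS on any finite tree, allowing ties and means in $[0,1)$. Almost surely every node is visited infinitely often, and for each child $u$ of a node $v$ with $\hi_u<\hi_v$,
\[
N_u(T)\sim\frac{\log N_v(T)}{D(\hi_u,\hi_v)} .
\]
If the best arm is unique, let $\mathcal U$ be the set of siblings of the nodes on the path from the root to $a^*$. Then $R_T/\log T\to\sum_{u\in\mathcal U}g(\hi_u)$ almost surely.
\end{lemma}

\begin{theorem}\label{th:exact}
Under weak dominance, TSC satisfies
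\[
\lim_{T\to\infty}\frac{\E[R_T]}{\log T}
=\sum_{C\ne C^*}\frac{\mu^*-\hi_C}{D(\hi_C,\mu^*)}+\sum_{a\in C^*\setminus\{a^*\}}\frac{\Delta_a}{D(\mu_a,\mu^*)} .
\]
\end{theorem}

Theorem~3 of \cite{CDJ} is an upper bound under strong dominance, with $D(\hi_C,\lo_{C^*})$ in place of $D(\hi_C,\mu^*)$. Our term for $C$ is strictly smaller whenever $w^*>0$. For means bounded away from $0$ and $1$, it is smaller by a factor of order $(1+\gamma_C)^2$. The next theorem covers all remaining instances.

\begin{theorem}\label{th:fail}
Suppose that weak dominance fails. Put
\[
y=\max_{C\ne C^*}\hi_C,\qquad b=\max\{\mu_a:a\in C^*,\ \mu_a<y\},\qquad
\kappa=\sum_{a\in C^*:\ \mu_a\ge y}\frac{\log(1-\mu_a)}{\log(1-b)} .
\]
Then TSC has $\E[R_T]=T/(\log T)^{\kappa+o(1)}$.
\end{theorem}

For example, two clusters with means $\{0.6,0.4\}$ and $\{0.5\}$ give $\kappa\approx1.79$. By Lemma~\ref{lm:as} the regret is still logarithmic almost surely. The expectation is driven by runs in which the good arms of $C^*$ fail on their first $\Theta(\log\log T)$ plays. The cluster then looks like an arm of mean $b$ for long enough to be abandoned.

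The limit in Theorem~\ref{th:exact} is not uniform over instances, so an instance-independent bound needs its own argument.

\begin{theorem}\label{th:minimax}
Assume weak dominance, and suppose that the means in $C^*$ lie in $[\sigma,1-\sigma]$ for some $\sigma>0$. Let
\[
\Gamma=A^*+\sum_{C\ne C^*}\min\{(1+\gamma_C)^2,\,A^*\}.
\]
For all $T\ge3$, TSC has $\E[R_T]\le c_\sigma\sqrt{\Gamma T}\,(\log T)^{7/2}$, where $c_\sigma$ depends only on $\sigma$.
\end{theorem}

\paragraph{The Role of Clustering Quality.}
For a fixed instance, the sign of $\min_Cd_C$ separates logarithmic from nearly linear expected regret. The ratios $\gamma_C$ do not enter the limiting constant. They do affect the worst case at a given horizon, but only until $1+\gamma_C$ reaches $\sqrt{A^*}$. The sizes of the sub-optimal clusters appear in none of these rates.

\subsection{Lower Bounds for Disjoint Clusters}
Call a policy \emph{consistent} if $\E[R_T]=o(T^\alpha)$ for every $\alpha>0$ on every strongly dominant instance with the given partition. The following is the Bernoulli form of Theorem~3.2 of \cite{JLP}, which we record as a benchmark.

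\begin{theorem}\label{th:lower}
On a strongly dominant instance, every consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{\E[R_T]}{\log T}\ge c^*:=\sum_{C\ne C^*}g(\lo_C)+\sum_{a\in C^*\setminus\{a^*\}}g(\mu_a).
\]
\end{theorem}

Hence TSC attains $c^*$ exactly when every sub-optimal cluster has $\lo_C=\hi_C$. In all other cases $c^*$ also exceeds the lower bound in Theorem~5 of \cite{CDJ}, so no consistent policy attains that bound.

\begin{theorem}\label{th:minimaxlower}
Take $K+1\ge2$ clusters of $A\ge2$ arms each. Let $\gamma\ge1$, $\Gamma_0=A+K\min\{(1+\gamma)^2,A\}$ and $T\ge\Gamma_0$. Every policy has $\E[R_T]\ge\sqrt{\Gamma_0T}/46$ on some strongly dominant instance with means in $[1/4,3/4]$ and all $\gamma_C\le\gamma$.
\end{theorem}

Thus TSC is minimax optimal on this class up to logarithmic factors. It also follows that the bound $O(\sqrt{(A^*+K(1+\gamma))T\log T})$ in Theorem~4 of \cite{CDJ}, where $\gamma$ is the average of the $\gamma_C$, cannot hold with a universal constant. Indeed, for $K=A=(1+\gamma)^2=k^2$ and $T=k^5$ it is $O(k^{3/2}\sqrt{T\log k})$, whereas Theorem~\ref{th:minimaxlower} gives $k^2\sqrt T/46$. The argument in \cite{CDJ} charges at most $\Delta$ per round to a cluster with $d_C<\Delta$, although such a round costs at least $(1+\gamma_C)d_C$.

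\subsection{Regret Analysis of TSC-W}
Jedor et al.\ \cite{JLP} observed that their lower bound calls for playing the \emph{worst} arm of each sub-optimal cluster. They noted that a policy with good worst-case regret might be unable to reach it. We turn their observation into the following algorithm.

\paragraph{Algorithm TSC-W.}
Each cluster holds two copies of TS with separate counts. The \emph{maximizing} copy is fed the reward $r$, and the \emph{minimizing} copy is fed $1-r$. In round $t$:
\begin{enumerate}
\item The top sampler selects a cluster $C$, as in TSC.
\item If $N_C(t-1)<\log^2t$, the minimizing copy of $C$ selects the arm, and we call the round a \emph{probe}. Otherwise the maximizing copy selects the arm.
\item The top sampler is updated with $r$, and the copy that was used is updated with its own feedback.
\end{enumerate}

\begin{theorem}\label{th:W}
Under strong dominance, TSC-W satisfies $\E[R_T]/\log T\to c^*$. Moreover, Theorem~\ref{th:minimax} holds for TSC-W as stated.
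\end{theorem}

\subsection{Regret Analysis of HTS}
Consider any finite tree. For $u\in\mathcal U$, let $v$ be the sibling of $u$ on the path to $a^*$ and put $d_u=\lo_v-\hi_u$.

\begin{theorem}\label{th:HTS}
If $d_u>0$ for all $u\in\mathcal U$, then HTS has $\E[R_T]/\log T\to\sum_{u\in\mathcal U}g(\hi_u)$. If $d_u<0$ for some $u\in\mathcal U$, there is a constant $c$ such that $\E[R_T]\ge T/(\log T)^c$ for all large $T$.
\end{theorem}

In the first case, Theorem~7 of \cite{CDJ} charges $(\mu^*-\hi_u)/d_u^2$ to the sub-tree $u$. Our term is at most $1/(2(\mu^*-\hi_u))$. The second case is consistent with the apparently linear regret of HTS in an experiment reported in the appendix of \cite{CDJ}.

\section{Related Work}
Two-level policies for clustered arms go back to Pandey et al.\ \cite{PCA}, and Bouneffouf et al.\ \cite{BPSW} analysed a UCB version. The work closest to ours is \cite{CDJ}. Zhao et al.\ \cite{ZLSL} recently carried its analysis over to Gaussian rewards. They also assume strong dominance, and their bound grows like $d_C^{-2}$. Clus-UCB \cite{Clus} addresses a different model, in which cluster widths are known.

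Jedor et al.\ \cite{JLP} solved the Graves--Lai program \cite{GL} for Gaussian rewards under dominance. They also noted that the classical minimax lower bound in the total number of arms persists; this corresponds to $\gamma=\infty$ in Theorem~\ref{th:minimaxlower}. General structured-bandit methods such as OSSB \cite{CMP} reach the Graves--Lai constant, under regularity conditions, by tracking the solution of that program. As \cite{JLP} points out, this guarantee is only asymptotic. What Theorem~\ref{th:W} adds is a simultaneous near-minimax guarantee.

Fan and Glynn proved strong laws for Gaussian TS \cite{FGtyp}; see also Han \cite{Han} and, for Bernoulli arms, \cite{Limit}. So Lemma~\ref{lm:as} is known for a single sampler with i.i.d.\ rewards, and we need its extension to drifting rewards. Fan and Glynn \cite{FGfrag} also showed, by a change of measure, that optimized bandit algorithms have polynomial regret tails. Our lower bound in Theorem~\ref{th:fail} applies their idea across two levels. For UCB-based tree search, related difficulties were identified by Coquelin and Munos \cite{CM} and by Shah, Xie and Xu \cite{SXX}. Lemma~\ref{lm:low}(a) is the central device of Agrawal and Goyal \cite{AG}, and Lemma~\ref{lm:mom} extends their first-moment estimate. The comparison of a conditioned sequence with an i.i.d.\ one in the proof of Theorem~\ref{th:exact} is in the spirit of Diaconis and Freedman \cite{DF}.

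\section{Conclusions}
Weak dominance is necessary and sufficient for TSC to have logarithmic expected regret, and we have found the growth rate on both sides of this condition. Under strong dominance, probing rarely chosen clusters at their worst arm closes the remaining gap to the lower bound. We have not determined the asymptotic expected regret of HTS or TSC-W when the smallest margin is exactly zero. We also do not know whether the logarithmic factors and the dependence on $\sigma$ can be removed from Theorem~\ref{th:minimax}.

\begin{thebibliography}{99}
\bibitem{Fr} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1973.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
The letter $c$ denotes a positive constant that may change from line to line. It may depend on the instance unless we say otherwise.

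\subsection{Preliminaries}
\paragraph{Conventions.}
For a single sampler, $N_i(t)$ counts the selections of child $i$ in the first $t$ rounds, and $S_{i,n}$ is the sum of the first $n$ rewards of $i$. Given everything before it, each reward is Bernoulli with the mean of the arm that produces it. We call these values the \emph{current means} of the child. Suppose they are always at least $\nu$. Generating the rewards from i.i.d.\ uniform variables then gives a coupling in which $S_{i,n}$ is at least the $n$th partial sum of an i.i.d.\ Bernoulli$(\nu)$ sequence. The same holds with both inequalities reversed.

We construct HTS and TSC from the leaves upwards. Each sampler runs forever on its own clock, with its own randomness, and reads the reward sequences of its children in order. This gives the correct law. It also lets us condition on the complete runs of the children of a node, after which their reward sequences are fixed. Likewise, each inner copy of TS in TSC-W runs forever on its own clock.

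\paragraph{Beta tails.}
Let $f_{n,x}$ and $F_{n,x}$ be the mass and distribution functions of $\mathrm{Bin}(n,x)$. For $x\in(0,1)$ put
\[
p(n,s;x)=P(\mathrm{Beta}(s+1,n-s+1)>x)=F_{n+1,x}(s),\qquad p_{i,n}(x)=p(n,S_{i,n};x).
\]
This is increasing in $s$. With $u=s/n$, and exponents read as $0$ when $n=0$,
\begin{gather}
(1-x)F_{n,x}(s)\le p(n,s;x)\le F_{n,x}(s),\label{eq:F}\\
p(n,s;x)\le e^{-nD(u,x)}\ \text{ if }u\le x,\qquad 1-p(n,s;x)\le e^{-nD(u,x)}\ \text{ if }u\ge x,\label{eq:up}\\
p(n,s;x)\ge\frac{1-x}{n+1}\,e^{-nD(u\wedge x,\,x)},\label{eq:down}\\
2(u-x)^2\le D(u,x)\le\frac{(u-x)^2}{x(1-x)}.\label{eq:kl}
\end{gather}
Here \eqref{eq:F} follows by conditioning on the last trial, and \eqref{eq:up} from Chernoff's bound and symmetry. For \eqref{eq:down}, use $f_{n,x}(s)\ge e^{-nD(u,x)}/(n+1)$ if $u\le x$. If $u>x$, then $s$ is at least the mode, so $F_{n,x}(s)\ge1/(n+1)$. The bounds \eqref{eq:kl} are standard.

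Call a round \emph{$z$-low} if all draws in it are at most $z$. In any other round the selected child has a draw above $z$.

\begin{lemma}\label{lm:low}
Fix a child $i$ and $z\in(0,1)$. Let $Z_n$ be the number of $z$-low rounds $t$ with $N_i(t-1)=n$.
\begin{enumerate}
\item[(a)] Given the history up to the $n$th reward of $i$, we have $P(Z_n\ge k)\le(1-p_{i,n}(z))^k$ for integers $k\ge0$. So $Z_n$ has conditional mean at most $1/p_{i,n}(z)-1$.
\item[(b)] Suppose the reward sequences of the children are fixed. For a set $J$ of indices let $V=\sum_{n\in J}(1/p_{i,n}(z)-1)$. Then $P(\sum_{n\in J}Z_n\ge m)\le2^{1-m/(2V+1)}$ for all $m\ge0$.
\item[(c)] Suppose $k$ given children have current means at most $z-\delta$, where $0<\delta\le1$. Let $H_T$ count the rounds $t\le T$ in which one of them is selected with a draw above $z$. Then $P(H_T>h)\le4kTe^{-h\delta^2/(2k)}$ for all $h\ge0$.
\end{enumerate}
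\end{lemma}
\begin{proof}
(a) Consider the rounds with $N_i(t-1)=n$ in which all draws other than $\theta_i$ are at most $z$. In each of them, $\theta_i>z$ with conditional probability $p_{i,n}(z)$, and then $i$ is selected. For $Z_n\ge k$, this must fail in the first $k$ such rounds.

(b) The argument for (a) can be started at any stopping time. So the part of $\sum_JZ_n$ still to come always has conditional mean at most $V$. By Markov's inequality, each further block of $r=\lfloor2V\rfloor+1$ counted rounds is completed with conditional probability at most $1/2$. This gives the bound $2^{-\lfloor m/r\rfloor}$.

(c) Let $n_0=\lfloor h/k\rfloor$; the claim is trivial if $n_0=0$. If $H_T>h$, one of the $k$ children draws above $z$ after at least $n_0$ selections. By Hoeffding's inequality, a given child has empirical mean above $z-\delta/2$ at some count in $[n_0,T]$ with probability at most $Te^{-n_0\delta^2/2}$. When its count is at least $n_0$ and its empirical mean is at most $z-\delta/2$, it draws above $z$ with probability at most $e^{-n_0\delta^2/2}$, by \eqref{eq:up}. The total is at most $2kTe^{-n_0\delta^2/2}$, and $e^{1/2}<2$.
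\end{proof}

\begin{lemma}\label{lm:mom}
Let $0<z<\nu<1$, let $S_n$ be the partial sums of an i.i.d.\ Bernoulli$(\nu)$ sequence, and let $V=\sum_{n\ge0}(1/p(n,S_n;z)-1)$. Then $\E[V^\lambda]<\infty$ for $1\le\lambda<\log(1-\nu)/\log(1-z)$.
\end{lemma}
\begin{proof}
The function $h(u)=D(u,\nu)-\lambda D(u,z)$ is concave, since $h''(u)=(1-\lambda)/(u(1-u))$. It is positive at $0$ and at $z$. Hence $h\ge h_0>0$ on $[0,z']$ for some $z'\in(z,\nu)$. Split according to whether $S_n\le nz'$, and use $f_{n,\nu}(s)\le e^{-nD(s/n,\nu)}$ with \eqref{eq:down} and \eqref{eq:up}. For $n\ge1$ this gives
\[
\E\big[(1/p(n,S_n;z)-1)^\lambda\big]\le(n+1)\Big(\frac{n+1}{1-z}\Big)^{\lambda}e^{-nh_0}+\big(e^{nD(z',z)}-1\big)^{-\lambda}.
\]
The right side decays exponentially, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lm:ui}
Suppose one child has current means at least $\nu$ and all others have current means at most $\nu'$, where $\nu'<\nu<1$. Let $M_T$ count the selections of the others in $T$ rounds. Then $(M_T/\log T)_{T\ge2}$ is uniformly integrable and almost surely bounded.
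\end{lemma}
\begin{proof}
Take $z=(\nu+\nu')/2$. Then $M_T\le Z+H_T$, where $Z$ is the total number of $z$-low rounds. Lemma~\ref{lm:low}(a), the coupling and Lemma~\ref{lm:mom} give $\E[Z]<\infty$. By Lemma~\ref{lm:low}(c), $H_T/\log T$ is bounded in $L^2$, and it is almost surely bounded by the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lm:tail}
Run TS on $k$ arms, and let $z,\delta\in(0,1)$. Suppose the arms in a nonempty set $G$ satisfy $\mu_a\ge\nu_a$, where $z<\nu_a<1$, and all other arms satisfy $\mu_a\le z-\delta$. Let $B_n$ count the plays outside $G$ in $n$ rounds, and let $Y=\sup_{n\ge0}(B_n-\sqrt n)$. If
\[
0<\lambda<\sum_{a\in G}\frac{\log(1-\nu_a)}{\log(1-z)},
\]
then $P(Y\ge m)\le cm^{-\lambda}$ for all $m>0$, with $c$ depending only on $k,z,\delta,\lambda$ and the $\nu_a$.
\end{lemma}
\begin{proof}
We have $B_n\le Z+H_n$, where $Z$ counts all $z$-low rounds and $H_n$ refers to the arms outside $G$. For $a\in G$, let $V_a$ be the variable of Lemma~\ref{lm:mom} for the Bernoulli$(\nu_a)$ sequence coupled to arm $a$. These variables are independent. Choose admissible exponents in Lemma~\ref{lm:mom} whose sum $\Lambda$ exceeds $\lambda$. Then $P(\min_aV_a\ge x)\le cx^{-\Lambda}$.

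Condition on the reward sequences and apply Lemma~\ref{lm:low}(b) to an arm that attains the minimum. With $x=m^{\lambda/\Lambda}$ we obtain
\[
P(Z\ge m/2)\le cm^{-\lambda}+2^{1-m/(4x+2)}\le cm^{-\lambda}.
\]
By Lemma~\ref{lm:low}(c), the probability that $H_n>\sqrt n+m/2$ for some $n$ is at most $\sum_n4kne^{-(\sqrt n+m/2)\delta^2/(2k)}$, which is exponentially small in $m$. Outside these two events, $Y<m$.
\end{proof}

From now on $S_n$ denotes the total reward in the first $n$ rounds of the TS inside $C^*$, and $p_n(x)=p(n,S_n;x)$. Let $\xi_n$ be $S_n$ minus the sum of the means of the arms played; this is a martingale. For $0<x<\mu^*$ put $\tau_x=1+\sup\{n\ge0:S_n\le nx\}$. Lemma~\ref{lm:tail} applies with $G=\{a^*\}$ and some $\lambda>1$, and $S_n\ge n\mu^*-\sqrt n-Y+\xi_n$. If $\tau_x>m$, then $Y-\xi_n\ge n(\mu^*-x)-\sqrt n$ for some $n>m-1$. Summing the Azuma--Hoeffding bound for $\xi_n$ over these $n$ gives
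\begin{equation}\label{eq:tau}
P(\tau_x>m)\le cm^{-\lambda}\quad\text{for some }\lambda>1\text{ and all }m>0.
\end{equation}

\begin{lemma}\label{lm:shift}
For $\sigma\in(0,1/2]$ there is $c_1\in(0,\sigma/2]$, depending only on $\sigma$, with the following property. If $y\in[\sigma,1-\sigma]$, $T\ge3$, $n\le T$ and $p(n,s;y)\ge1/T$, then
\[
p(n,s;y+\delta)\ge\tfrac12p(n,s;y)\quad\text{for }0\le\delta\le\frac{c_1}{\sqrt{n+1}\,\log T}.
\]
\end{lemma}
\begin{proof}
The Beta density is log-concave, hence so is its survival function. Thus $\phi(x)=-\log p(n,s;x)$ is convex and nonnegative. If $s<ny$, then \eqref{eq:up} and \eqref{eq:kl} give $2n(y-s/n)^2\le\log T$. Let $h=\sigma/(2\sqrt{n+1})$. By \eqref{eq:down} and \eqref{eq:kl}, $\phi(y+h)\le c_2\log T$, with $c_2$ depending only on $\sigma$. For $\delta\le h$, convexity gives $\phi(y+\delta)\le\phi(y)+(\delta/h)c_2\log T$. Take $c_1=(\sigma/2)\min\{1,(\log2)/c_2\}$.
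\end{proof}

\subsection{Lemma~\ref{lm:as}}
We use the conditional Borel--Cantelli lemma \cite{Fr} in the following form. For adapted $X_t\in[0,1]$, the series $\sum X_t$ and $\sum\E[X_t\mid\mathcal F_{t-1}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.

\begin{lemma}\label{lm:slln}
Consider a sampler and constants $m_i\in[0,1)$ with maximum $m^*$. Suppose that, almost surely, $S_{i,n}/n\to m_i$ for each child $i$ that is selected infinitely often. Then almost surely every child is selected infinitely often, and $N_i(T)\sim\log T/D(m_i,m^*)$ whenever $m_i<m^*$.
\end{lemma}
\begin{proof}
Fix $x\in(m^*,1)$, and let $P_{i,t}$ be the probability of selecting $i$ in round $t$ given the past. All statements below hold almost surely.

\emph{Every child is selected infinitely often.} Fix a nonempty set $I$, and consider the event that exactly the children in $I$ are selected finitely often. On it, by \eqref{eq:up}, the conditional probability that all other children draw below $x$ tends to $1$. Each child in $I$ eventually has a constant positive probability of drawing above $x$. So $\sum_t\sum_{i\in I}P_{i,t}=\infty$, and the event is null.

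\emph{For $0<z<m^*$, finitely many rounds are $z$-low.} Take $j$ with $m_j=m^*$. Let $q_t=1-p_{j,N_j(t-1)}(z)$, and let $\pi_t$ be the conditional probability that all other draws are at most $z$. By \eqref{eq:up}, $q_t\to0$ and
\[
\sum_tq_t\mathbf 1\{j\text{ is selected in round }t\}=\sum_n(1-p_{j,n}(z))<\infty .
\]
Hence $\sum_tq_tP_{j,t}<\infty$. Since $P_{j,t}\ge(1-q_t)\pi_t$, the conditional probabilities $q_t\pi_t$ of a low round are summable.

\emph{Upper bound.} Let $m_i<z<m^*$, $0<D_1<D(m_i,z)$ and $\epsilon>0$. By \eqref{eq:up}, the event that $i$ draws above $z$ in round $t$ while $N_i(t-1)\ge(1+\epsilon)\log t/D_1$ eventually has conditional probability at most $t^{-1-\epsilon}$. So it occurs finitely often. As there are finitely many low rounds, $\limsup N_i(T)/\log T\le(1+\epsilon)/D_1$.

\emph{Lower bound.} Let $D_2>D(m_i,x)$. Child $i$ is selected if it alone draws above $x$. By \eqref{eq:up} and \eqref{eq:down}, eventually $P_{i,t}\ge e^{-D_2N_i(t-1)}$. Thus $N_i(T)\sim\sum_{t\le T}P_{i,t}\ge(T/2)e^{-D_2N_i(T)}$ for large $T$. This gives $\liminf N_i(T)/\log T\ge1/D_2$.

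Finally let $z\uparrow m^*$, $x\downarrow m^*$, $\epsilon\downarrow0$ and $D_1,D_2\to D(m_i,m^*)$ along sequences.
\end{proof}

To prove Lemma~\ref{lm:as}, we show by induction from the leaves that each node $v$ has two properties on its own clock. Its average reward tends to $\hi_v$, and the fraction of its rounds that end at an arm of mean $\hi_v$ tends to $1$. At a leaf this is the strong law of large numbers. At an internal node, Lemma~\ref{lm:slln} applies with $m_u=\hi_u$. It gives the stated counts and shows that the children with $\hi_u<\hi_v$ receive a vanishing fraction of the rounds. Both properties follow for $v$.

If $a^*$ is unique, the counts give $N_v(T)\sim T$ along the path to $a^*$. So each $u\in\mathcal U$ has $N_u(T)\sim\log T/D(\hi_u,\mu^*)$, and its average regret per visit tends to $\mu^*-\hi_u$. Every arm other than $a^*$ lies below exactly one $u\in\mathcal U$. \qed

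\subsection{Theorem~\ref{th:exact}}
By Lemma~\ref{lm:as}, it suffices to show that $R_T/\log T$ is uniformly integrable. We have $R_T\le M_T+M_T'$. Here $M_T$ counts the rounds spent outside $C^*$, and $M'_T$ counts the plays of arms other than $a^*$ in the first $T$ rounds of the TS inside $C^*$. Lemma~\ref{lm:ui} handles $M'_T$, and under strong dominance it handles $M_T$ too.

It remains to treat $M_T$ when $y:=\max_{C\ne C^*}\hi_C$ equals $\lo_{C^*}$. Put $\eta=(\mu^*-y)/36>0$ and $\tau=\tau_{y+\eta}$.

\paragraph{Step 1.} \emph{There is $\lambda>1$ such that}
\begin{equation}\label{eq:rel}
P(S_n\le s)\le cn^{-\lambda}F_{n,y}(s)\quad\text{for all integers }n\ge1,\ 0\le s\le n(y+\eta).
\end{equation}
Realize the $j$th reward of $C^*$ as $\max(X_j,X'_j)$. The $X_j$ are i.i.d.\ Bernoulli$(y)$. If arm $a$ is played, $X_j'$ is Bernoulli$((\mu_a-y)/(1-y))$, drawn with separate randomness. Let
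\[
m=\lfloor n/2\rfloor,\qquad X=\sum_{j\le n}X_j,\qquad X^+=\sum_{j\le m}(1-X_j)X'_j .
\]
Then $S_n\ge X+X^+$. In particular $P(S_n\le s)\le F_{n,y}(s)$, so we may assume that $n$ is large. Also
\begin{equation}\label{eq:split}
P(S_n\le s)\le F_{n,y}(s-2\eta n)+\sum_{k\le s}f_{n,y}(k)\,P(X^+<2\eta n\mid X=k).
\end{equation}

For $1\le k\le n(y-\eta/2)$, the ratio $f_{n,y}(k-1)/f_{n,y}(k)=k(1-y)/((n-k+1)y)$ is at most a constant $r<1$. So $F_{n,y}(k-1)\le rF_{n,y}(k)$ in this range. Since $s-2\eta n\le n(y-\eta)$, the first term of \eqref{eq:split} is at most $r^{\lfloor\eta n/2\rfloor}F_{n,y}(s)$.

For the second term, fix $k\le s$ and let $q=k/n\in[0,y+\eta]$. Given $X=k$, the law of $(X_1,\dots,X_m)$ has density
\[
f_{n-m,q}\Big(k-\sum_{j\le m}X_j\Big)\Big/f_{n,q}(k)
\]
with respect to the i.i.d.\ Bernoulli$(q)$ law. By Stirling's formula, $\max_jf_{n,q}(j)$ is within absolute constant factors of $(1+nq(1-q))^{-1/2}$, for all $n$ and $q$. As $k$ is the mode of $f_{n,q}$ and $n-m\ge n/2$, the density is bounded by an absolute constant. It is therefore enough to show that $P(X^+<2\eta n)\le cn^{-\lambda}$ when the $X_j$ are i.i.d.\ Bernoulli$(q)$, uniformly in $q\in[0,y+\eta]$.

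Under that law, the inner sampler is TS on arms with means $q+(1-q)(\mu_a-y)/(1-y)$. These means are continuous in $q$, and $a^*$ is the unique best arm, with mean in $(0,1)$. By compactness, finitely many choices of the parameters in Lemma~\ref{lm:tail}, each with $G=\{a^*\}$ and an exponent above $1$, cover all $q$. Hence, for some $\lambda>1$ and except with probability $cn^{-\lambda}$, arm $a^*$ is played in at least half of the first $m$ rounds.

Each such play adds to $X^+$ a term with conditional mean $(1-q)(\mu^*-y)/(1-y)\ge18\eta$. The conditional means then sum to at least $9\eta m\ge3\eta n$. By the Azuma--Hoeffding inequality, $X^+$ falls $\eta n$ below their sum with probability at most $e^{-2\eta^2n}$. This proves \eqref{eq:rel}.

\paragraph{Step 2.} \emph{The variable $U=\sum_{n<\tau}1/p_n(y)\ge1$ satisfies $\E[U\wedge T]=o(\log T)$.}

Let $n\ge1$ and $0<u\le1$. Apply \eqref{eq:rel} to the largest $s\le n(y+\eta)$ with $F_{n,y}(s)\le u/(1-y)$, if there is one. With \eqref{eq:F} this gives
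\[
P\big(p_n(y)\le u,\ S_n\le n(y+\eta)\big)\le cn^{-\lambda}u .
\]
Integrating,
\[
e_n(T):=\E\big[(T\wedge p_n(y)^{-1})\,\mathbf 1\{S_n\le n(y+\eta)\}\big]\le cn^{-\lambda}(1+\log T).
\]
For each fixed $n\ge0$ we also have $e_n(T)\le(1-y)^{-n-1}$. Since $\lambda>1$, dominated convergence gives $\sum_ne_n(T)=o(\log T)$. By \eqref{eq:up}, the terms of $U$ with $S_n>n(y+\eta)$ sum to at most $c\tau$, which is integrable by \eqref{eq:tau}.

\paragraph{Step 3.} \emph{The round $W$ of the $\tau$th selection of $C^*$ satisfies $\E[W\wedge T]=o(\log T)$.}

By \eqref{eq:tau} we can fix $\beta\in(0,1)$ with $\sum_tP(\tau>t^\beta)<\infty$. Let $t$ be so large that $t^\beta\le t/4$. Put $\delta=c_1t^{-\beta/2}/\log t$, with $c_1$ from Lemma~\ref{lm:shift} for $\sigma=\min(y,1-y)$. If $W>t$ and $\tau\le t^\beta$, then more than $3t/4$ of the first $t$ rounds are spent outside $C^*$. So one of the following holds:
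\begin{enumerate}
\item[(i)] more than $t/4$ of these rounds select a cluster $C\ne C^*$ with a draw above $y+\delta$;
\item[(ii)] at least $t/2$ rounds that start with $N_{C^*}<\tau$ are $(y+\delta)$-low.
\end{enumerate}
By Lemma~\ref{lm:low}(c), (i) has probability at most $4Kte^{-t\delta^2/(8K)}$, which is summable in $t$.

For (ii), condition on the runs inside the clusters and suppose $\tau\le t^\beta$. If $U\le t$, Lemma~\ref{lm:shift} gives $\sum_{n<\tau}1/p_n(y+\delta)\le2U$. By Lemma~\ref{lm:low}(b), (ii) then has conditional probability at most $2^{1-t/(10U)}$. If $U>t$, this bound is trivial. Hence $P(W>t)\le\E[2^{1-t/(10U)}]+\epsilon_t$ with $\sum_t\epsilon_t<\infty$. Summing over $t<T$ gives $\E[W\wedge T]\le c\,\E[U\wedge T]+c$, and Step~2 applies.

\paragraph{Step 4.}
Let $z=y+\eta/2$, and let $Z'$ count the $z$-low rounds of the top sampler after round $W$. For $n\ge\tau$ we have $S_n>n(y+\eta)$. Conditioning on the runs inside the clusters and using Lemma~\ref{lm:low}(a) and \eqref{eq:up},
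\[
\E[Z']\le\sum_{n\ge1}\big(e^{nD(y+\eta,z)}-1\big)^{-1}<\infty .
\]
Now $M_T\le(W\wedge T)+Z'+H_T$, with $H_T$ as in Lemma~\ref{lm:low}(c) for the sub-optimal clusters. After division by $\log T$, the first two terms tend to $0$ in $L^1$ and the third is bounded in $L^2$. So $M_T/\log T$ is uniformly integrable. \qed

\subsection{Theorem~\ref{th:fail}}\label{app:fail}
Let $G=\{a\in C^*:\mu_a\ge y\}$ and $L=\log T$.

\paragraph{Lower bound.}
Let $P_0$ be the law of TSC when the means of the arms in $G$ are changed to $0$. The best mean in $C^*$ is then $b$, and the best mean overall is $y$. By Lemma~\ref{lm:as}, $P_0$-almost surely,
\[
N_{C^*}(T)\sim\frac{L}{D(b,y)},\qquad N_a(T)\sim\frac{\log L}{D(0,b)}=\frac{\log L}{|\log(1-b)|}\quad(a\in G).
\]
Fix $\epsilon>0$ and put $m=(1+\epsilon)\log L/|\log(1-b)|$. Let $\mathcal E$ be the event that, in $T$ rounds, each arm of $G$ is played at most $m$ times and never succeeds. Then $P_0(\mathcal E)\to1$. A history in $\mathcal E$ has likelihood ratio $\prod_{a\in G}(1-\mu_a)^{N_a(T)}$, so
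\[
P(\mathcal E)\ge P_0(\mathcal E)\prod_{a\in G}(1-\mu_a)^m=(1-o(1))L^{-(1+\epsilon)\kappa}.
\]
On $\mathcal E$ we have $R_T\ge(\mu^*-y)(T-|G|m)$. Since $\epsilon$ is arbitrary, $\E[R_T]\ge TL^{-\kappa-o(1)}$.

\paragraph{Upper bound.}
Fix $0<\lambda<\kappa$. For $z\in(b,y)$ close enough to $b$, Lemma~\ref{lm:tail} applies inside $C^*$ with this $G$ and $\lambda$, and with $\nu_a=\mu_a$. Let $\epsilon=\sqrt{y(1-y)/40}$ and $\tau=\tau_{(y+\mu^*)/2}$. Let $\mathcal G$ be the event that
\[
Y\le\epsilon^2L,\qquad \tau\le T^{1/4},\qquad \xi_n\ge-\epsilon\sqrt{nL}\ \text{ for all }n\le T .
\]
It depends only on the run inside $C^*$. By the maximal Azuma--Hoeffding inequality, the last condition fails on a given block $2^j\le n\le2^{j+1}$ with probability at most $T^{-\epsilon^2}$. With Lemma~\ref{lm:tail} and \eqref{eq:tau}, this gives $P(\mathcal G^c)=O(L^{-\lambda})$.

Put $\delta=T^{-1/8}$, and let $T$ be large. On $\mathcal G$ we have $B_n\le\sqrt n+\min(n,Y)\le\sqrt n+\epsilon\sqrt{nL}$. Also $S_n\ge ny-B_n+\xi_n$. For $n<\tau$ we have $n\delta\le\sqrt n$, and therefore
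\[
n(y+\delta)-S_n\le2\sqrt n+2\epsilon\sqrt{nL}\le3\epsilon\sqrt{nL}.
\]
By \eqref{eq:down} and \eqref{eq:kl}, these $n$ satisfy
\[
1/p_n(y+\delta)\le c(n+1)T^{10\epsilon^2/(y(1-y))}=c(n+1)T^{1/4}.
\]
By \eqref{eq:up}, the sum of $1/p_n(y+\delta)-1$ over $n\ge\tau$ is bounded by a constant. So on $\mathcal G$ the sum over all $n$ is $O(T^{3/4})$. By Lemma~\ref{lm:low}(a), this also bounds the expected number of $(y+\delta)$-low rounds of the top sampler, given the runs inside the clusters.

By Lemma~\ref{lm:low}(c), the expected number of selections of sub-optimal clusters with a draw above $y+\delta$ is $O(L/\delta^2)=O(T^{1/4}L)$. By Lemma~\ref{lm:ui}, the expected regret inside $C^*$ is $O(L)$. Hence
\[
\E[R_T]\le TP(\mathcal G^c)+O(T^{3/4})=O(TL^{-\lambda}),
\]
and we let $\lambda\uparrow\kappa$. \qed

\subsection{Theorem~\ref{th:minimax}}\label{app:minimax}
We treat TSC and TSC-W together. In this subsection $L=\log T$, and constants depend only on $\sigma$. For a child $i$ and $x\in[0,1]$, let $\rho_{i,n}(x)$ be $nx$ minus the sum of its first $n$ current means.

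\begin{lemma}\label{lm:balance}
Let $T\ge3$ and $y\in[\sigma,1-\sigma]$, and consider a sampler with at most $T$ children. Suppose one child, denoted $*$, has current means at least $y$, and all others have current means at most $y$. There is a random variable $Q\ge L^3$ with $\E[Q]\le cL^3$ such that the following holds with probability at least $1-c/T$. Whenever a child $j\ne*$ is selected in a round $t\le T$, the counts $n=N_j(t-1)$ and $m=N_*(t-1)$ satisfy, for all $x\in[0,1]$,
\[
n+1\le Q(m+1),\qquad
\frac{\rho_{j,n}(x)}{n+1}\le\frac{\rho_{*,m}(x)}{m+1}+c\sqrt{\frac{LQ}{n+1}} .
\]
\end{lemma}
\begin{proof}
Put
\[
U=\sum_{k=0}^{N_*(T-1)}\frac{T\wedge p_{*,k}(y)^{-1}}{k+1},\qquad Q=8LU+\frac{8L^3}{c_1^2},\qquad \delta_m=\frac{c_1}{L\sqrt{m+1}} .
\]
If $S\sim\mathrm{Bin}(k,y)$, then $P(F_{k,y}(S)\le u)\le u$, so \eqref{eq:F} gives $P(p(k,S;y)\le u)\le u/\sigma$. By the coupling, the $k$th term of $U$ contributes at most $cL/(k+1)$ to the mean. Thus $\E[U]\le cL^2$ and $\E[Q]\le cL^3$.

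Apply Lemma~\ref{lm:low}(a) and (c) with a union bound. Except with probability $c/T$, the following hold for all $k\le m<T$ and $j\ne*$:
\begin{itemize}
\item at most $4L/p_{*,k}(y+\delta_m)$ of the rounds with $N_*(t-1)=k$ are $(y+\delta_m)$-low;
\item in $T$ rounds, $j$ is selected with a draw above $y+\delta_m$ at most $8L/\delta_m^2$ times.
\end{itemize}
Take $j,t,n,m$ as in the statement. If $(m+1)U\ge T$, the first inequality is trivial. Otherwise $p_{*,k}(y)>1/T$ for all $k\le m$, and $\sum_{k\le m}1/p_{*,k}(y)\le(m+1)U$. Each of the $n+1$ selections of $j$ is counted in one of the two items above. So Lemma~\ref{lm:shift} gives
\[
n+1\le8L(m+1)U+8L/\delta_m^2=Q(m+1).
\]

Next use \eqref{eq:up}, the Azuma--Hoeffding inequality and a union bound. Except with probability $c/T$, each draw $\theta_i$ made in the first $T$ rounds at a count $k\ge1$ is within $\sqrt{2L/k}$ of $S_{i,k}/k$, which is within $\sqrt{2L/k}$ of the average current mean. Hence
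\[
\Big|x-\theta_i-\frac{\rho_{i,k}(x)}{k+1}\Big|\le c\sqrt{\frac L{k+1}},
\]
and this is trivial for $k=0$. The second inequality now follows from $\theta_j\ge\theta_*$ and $1/(m+1)\le Q/(n+1)$.
\end{proof}

We may assume $\Gamma\le T$, since $R_T\le T$. Then $A^*\le T$ and $K+1\le T$. Apply Lemma~\ref{lm:balance} to the first $T$ rounds of the (maximizing) TS inside $C^*$, with $y=\mu^*$, and call the resulting variable $Q'$. Apply it also to the top sampler, with $y=\lo_{C^*}$, and call that variable $Q$. The two exceptional events add at most $c$ to the expected regret. We work outside them.

Consider the first $m\le T$ rounds of the inner sampler, and suppose that $a\ne a^*$ is played $n_a\ge1$ times in them. At its last play, the lemma with $x=\mu^*$ gives $(n_a-1)\Delta_a\le c\sqrt{LQ'n_a}$. By the Cauchy--Schwarz inequality, these $m$ rounds have regret at most $c\sqrt{LQ'A^*m}$. In TSC-W, the probes among the first $m\le N_{C^*}(T)$ visits to $C^*$ add at most $\min(m,L^2+1)\le2L\sqrt m$. So for both algorithms
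\begin{equation}\label{eq:inner}
\rho_{C^*,m}(\mu^*)\le c\sqrt{LQ'A^*m}\qquad(m\le N_{C^*}(T)).
\end{equation}

Now consider the last selection of a cluster $C\ne C^*$ up to time $T$, so that $n+1=N_C(T)$. The regret incurred in $C$ is at most $1+\rho_{C,n}(\mu^*)$. The lemma with $x=\mu^*$, together with \eqref{eq:inner} and $1/(m+1)\le Q/(n+1)$, gives
\[
\rho_{C,n}(\mu^*)\le c\sqrt{LQQ'A^*N_C(T)} .
\]
If $d_C>0$, we can also take $x=\lo_{C^*}$. Then $\rho_{C^*,m}(x)\le0$, and $\Delta_a\le(1+\gamma_C)(x-\mu_a)$ for $a\in C$. This gives
\[
\rho_{C,n}(\mu^*)\le(1+\gamma_C)\rho_{C,n}(x)\le c(1+\gamma_C)\sqrt{LQN_C(T)} .
\]
Use the better bound for each $C$, add \eqref{eq:inner}, and apply the Cauchy--Schwarz inequality. The result is $R_T\le c\sqrt{LQQ'\,\Gamma T}$. Finally, $\E[\sqrt{QQ'}]\le\sqrt{\E[Q]\E[Q']}\le cL^3$. \qed

\subsection{Theorem~\ref{th:lower}}
For two instances $\mu,\mu'$ and any $[0,1]$-valued function $X$ of the first $T$ rounds, it is shown in \cite{GMS} that
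\[
\sum_a\E_\mu[N_a(T)]D(\mu_a,\mu'_a)\ge D(\E_\mu X,\E_{\mu'}X).
\]
Let $\mu'$ be strongly dominant with a different best arm, and take $X=N_{a^*}(T)/T$. Consistency gives $\E_\mu X\to1$ and $\E_{\mu'}X\le T^{-1+o(1)}$. So the right side is at least $(1-o(1))\log T$.

Raising one arm $a\in C^*\setminus\{a^*\}$ to $\mu^*+\epsilon$ gives such a $\mu'$. Letting $\epsilon\downarrow0$ shows that $a$ contributes at least $(g(\mu_a)-o(1))\log T$ to the regret. Raising all arms of a cluster $C\ne C^*$ to distinct values in $(\mu^*,\mu^*+\epsilon]$ also gives such a $\mu'$. Letting $\epsilon\downarrow0$,
\[
\sum_{a\in C}\E[N_a(T)]D(\mu_a,\mu^*)\ge(1-o(1))\log T .
\]
Since $\Delta_a\ge g(\lo_C)D(\mu_a,\mu^*)$ for $a\in C$, this cluster contributes at least $(g(\lo_C)-o(1))\log T$. \qed

\subsection{Theorem~\ref{th:minimaxlower}}
We use the averaging argument of \cite{ACFS} twice, with the bound $D(\frac12,\frac12+x)\le3x^2$ for $0\le x\le\frac14$.

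Let $\psi=\min\{(1+\gamma)^2,A\}$, $\Delta=\frac18\sqrt{K\psi/T}\le\frac18$ and $d=\Delta/(1+\gamma)$. Under $P_0$ all means are $\frac12$. Under $P_a$, arm $a$ has mean $\frac12+\Delta$, the rest of its cluster $C(a)$ has mean $\frac12+d$, and all other means are $\frac12$. This instance is strongly dominant, with all $\gamma_C=\gamma$. By the chain rule,
\[
\mathrm{KL}(P_0,P_a)\le3d^2\,\E_0[N_{C(a)}(T)]+3\Delta^2\,\E_0[N_a(T)].
\]
The average of this over all arms $a$ is at most $6T\Delta^2/(K\psi)<\frac18$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$. So the average of $\E_a[N_{C(a)}(T)]$ is at most $T/(K+1)+T/4\le3T/4$. Some $P_a$ therefore has expected regret at least $\Delta T/4=\sqrt{K\psi T}/32$.

Next let $\Delta=\frac18\sqrt{A/T}$. Under $P_0$, give one fixed cluster the means $\frac12$ and all other clusters the means $\frac14$. For $a$ in the fixed cluster, let $P_a$ raise arm $a$ to $\frac12+\Delta$. Then $\gamma_C=4\Delta\le\gamma$. The average divergence is at most $3\Delta^2T/A<\frac18$, so the average of $\E_a[N_a(T)]$ is at most $T/A+T/4\le3T/4$. Some $P_a$ has expected regret at least $\sqrt{AT}/32$.

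The larger of the two bounds is at least $\sqrt{\Gamma_0T/2}/32\ge\sqrt{\Gamma_0T}/46$. \qed

\subsection{Theorem~\ref{th:W}}
The second claim was proved in Appendix~\ref{app:minimax}. For the first, Lemma~\ref{lm:ui} applies to the top sampler. So the number $M_T$ of rounds outside $C^*$ is almost surely $O(\log T)$. After a finite time, every visit to a cluster $C\ne C^*$ is therefore a probe, and no visit to $C^*$ is.

Each inner copy is TS on its own clock, with means $\mu_a$ or $1-\mu_a$. By Lemma~\ref{lm:as}, a minimizing copy plays arms of mean $\lo_C$ in all but a vanishing fraction of its rounds. Likewise, the maximizing copy of $C^*$ plays $a^*$ in all but a vanishing fraction of its rounds. Thus Lemma~\ref{lm:slln} applies to the top sampler, with $m_{C^*}=\mu^*$ and $m_C=\lo_C$ otherwise. Almost surely, each $C\ne C^*$ then contributes $(g(\lo_C)+o(1))\log T$ to $R_T$. The maximizing copy of $C^*$ is used $(1-o(1))T$ times, so each $a\in C^*\setminus\{a^*\}$ contributes $(g(\mu_a)+o(1))\log T$. Hence $R_T/\log T\to c^*$ almost surely.

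Suppose the last probe of $C^*$ up to time $T$ is in round $t$. Then $C^*$ has been probed at most $\log^2t+1$ times, while $M_T\ge t-1-\log^2t$. So the number of probes of $C^*$ is at most $M_T+c$. It follows that $R_T\le2M_T+M_T'+c$, where $M'_T$ counts the plays of arms other than $a^*$ in the first $T$ rounds of the maximizing copy of $C^*$. By Lemma~\ref{lm:ui}, $R_T/\log T$ is uniformly integrable. \qed

\subsection{Theorem~\ref{th:HTS}}
Suppose all $d_u>0$. Then Lemma~\ref{lm:ui} applies to each sampler on the path to $a^*$. The regret is at most the total number of off-path selections that these samplers make in their first $T$ rounds. So $R_T/\log T$ is uniformly integrable, and Lemma~\ref{lm:as} gives the limit.

Suppose instead that $\lo_v<\hi_u$ for a node $v$ on the path and a sibling $u$. Let $a$ be a worst arm below $v$, so that $a\ne a^*$. Let $P_0$ be the law obtained by changing the means of all other arms below $v$ to $0$. The best mean below $v$ is then $\mu_a<\hi_u$, so Lemma~\ref{lm:as} gives $\limsup N_v(T)/\log T\le c$, $P_0$-almost surely.

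Each changed arm lies in a sub-tree with all means $0$ whose parent is on the path from $v$ to $a$. Apply Lemma~\ref{lm:as} at these parents. With $P_0$-probability tending to $1$, the changed arms are played at most $c\log\log T$ times in total and never succeed. As in Appendix~\ref{app:fail}, this event has probability at least $(\log T)^{-c}$ under the true means. Since $a^*$ is among the changed arms, on this event $R_T\ge(T-c\log\log T)\min_{a'\ne a^*}\Delta_{a'}$. \qed

\end{document}
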